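\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the $L_2$ rate of convergence for\\ extreme value generalized additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized Pareto regression, the shape and the logarithm of the scale are often modeled additively and fitted by penalized splines. Yoshida (2023) derived the $L_2$ rate of convergence of this estimator from a consistency argument and an expansion of the likelihood equations. We prove the rate directly. Truncating a hazard ratio gives a Lipschitz minorant of the loss whose mean grows quadratically, and one contraction inequality then bounds the mean squared error. Positive, negative and zero shapes are treated together. The proof needs no concavity, no Hessian and no upper bound on the number of knots.
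\end{abstract}

\section{Introduction}

Excesses over a high threshold are approximately described by the generalized Pareto distribution (GPD). The likelihood theory for its shape and scale goes back to Smith (1987) and Drees et al.\ (2004), and Dombry et al.\ (2023) analyzed the global maximizer. Davison and Smith (1990) let the two parameters depend on covariates. Chavez-Demoulin and Davison (2005) gave this dependence the form of a generalized additive model (GAM), which is implemented in the package \textsf{evgam} of Youngman (2022). Farkas et al.\ (2021) studied a tree-based alternative.

The asymptotic theory of the penalized spline estimator in this GAM is due to Yoshida (2023). His Theorem 1 bounds the $L_2$ error by the sum of a stochastic term, a smoothing bias and a threshold bias. Its proof uses eight lemmas, which estimate the $B$-spline Gram matrix, the penalty matrix, the score and the Hessian, establish consistency, and invert a Taylor expansion. The general theory of penalized splines by Huang and Su (2021) does not apply, since it requires a concave log-likelihood. The GPD log-likelihood is not concave, and its support moves with the parameters.

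Our proof compares the criterion at two points only, the estimator and one deterministic spline. Its main ingredient is an explicit Lipschitz minorant of the GPD loss (Lemma \ref{minorant}). The other ingredients are known. The two-point comparison is the basic inequality of $M$-estimation (van de Geer 2000). B\"ucher and Segers (2017) also passed to a Lipschitz criterion to handle a moving support; theirs is built from a mixture of densities. Putting a negative quadratic term inside a Rademacher average is the offset method of Liang et al.\ (2015), and the contraction step is that of Meir and Zhang (2003) and Maurer (2016). We prove the versions that we need. Apart from elementary analysis and probability, the proof quotes only the approximation order of splines.

The original statement needs care at three points. The unrestricted criterion has no minimizer, so we minimize over an arbitrarily large compact range of parameter values (Remark \ref{range}). The original proof tacitly takes the exceedance probabilities to be of the same order for all covariate values; we state this condition, without which the conclusion fails (Remark \ref{conditions}). Finally, the exponent in the last assertion of the original theorem must be corrected when the second-order parameter is below $-1$ (Remark \ref{exponent}). We do not treat Yoshida's further results on $L_\infty$ rates and asymptotic normality.

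Sections 2 and 3 set up the model and the estimator. Section 4 contains the conditions and the theorem, and Section 5 concludes. The proof is in Appendices A--C. Appendix D justifies the remarks and is not used in the proof.

\section{Preliminaries}

\subsection{Extreme value theory}

For $\gamma\in\mathbb R$ and $s\ge0$, put
\[
q_\gamma(s)=\int_0^s e^{\gamma t}\,dt .
\]
Throughout, $T$ is a standard exponential variable. The GPD with parameter $\theta=(\gamma,\log\sigma)$ is the law of $\sigma q_\gamma(T)$. Its density at $y>0$ is given by
\begin{equation}\label{density}
-\log h(y|\theta)=\log\sigma+\int_0^y\frac{1+\gamma}{\sigma+\gamma t}\,dt
\end{equation}
if $\sigma+\gamma y>0$, and by $h(y|\theta)=0$ otherwise.

\subsection{Extreme value theory in regression}

Let $Y^*$ be a response with covariate $V=(X,Z)\in\mathcal V=\mathcal X\times[0,1]^d$, where $\mathcal X\subset\mathbb R^p$ is compact and $x^{(1)}=1$ on $\mathcal X$. Write $F(y|v)=P(Y^*\le y|V=v)$ and $U(t|v)=\inf\{y:F(y|v)\ge1-1/t\}$. We use the second-order condition in the following form. There are a shape function $\gamma_0$, a function $a(t|v)>0$ and a constant $\rho<0$ such that, for each fixed $s\ge0$,
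\begin{equation}\label{second}
\sup_{v\in\mathcal V}\left|\frac{U(te^s|v)-U(t|v)}{a(t|v)}-q_{\gamma_0(v)}(s)\right|=O(t^\rho),\qquad t\to\infty .
\end{equation}
This follows from Yoshida's second-order condition, in the quantile form given in his Remark 4, by keeping the order of the remainder and discarding its limit.

\section{Extreme Value Generalized Additive Models}

\subsection{Peak over threshold}

For a deterministic threshold $\tau_N(v)=\tau(w_N|v)$, let $Y=\max\{Y^*-\tau_N(V),0\}$. The data are independent copies $W_i=(Y_i,V_i)$, $i=1,\dots,N$, of $W=(Y,V)$. Define
\[
\pi_N(v)=P(Y>0|V=v),\qquad p_N=P(Y>0),\qquad \sigma_w^\dagger(v)=a(1/\pi_N(v)\,|\,v).
\]
Thus $\sigma_w^\dagger$ is the scale that belongs to the threshold. For a pair of functions $\theta=(\gamma,\log\sigma)$ on $\mathcal V$, the negative log-likelihood is
\[
\ell(\theta)=-\frac1N\sum_{i:Y_i>0}\log h(Y_i|\theta(V_i)).
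\]

\subsection{Generalized additive model}

The target $\theta_0=(\gamma_0,\log\sigma_{w0})$ is additive:
\begin{equation}\label{model}
\gamma_0(v)=x^\top\beta_0+\sum_{j=1}^d g_{0j}(z^{(j)}),\qquad
\log\sigma_{w0}(v)=x^\top u_{w0}+\sum_{j=1}^d s_{0j}(z^{(j)}).
\end{equation}
As in Yoshida (2023), only the intercept $u_{w,01}$ of the scale depends on $N$.

Fix integers $1\le m<\xi$. Let $\mathcal G$ be the linear space of functions $x^\top\beta+\sum_j g_j(z^{(j)})$ in which every $g_j$ is a spline of degree $\xi$ with $K$ equidistant interior knots. It contains the constants, and $\dim\mathcal G=O(K)$. If $\theta\in\mathcal G^2$ has spline components $g_j$ and $s_j$, its penalty is
\[
J(\theta)=\sum_{j=1}^d\left\{\lambda_j\int_0^1 g_j^{(m)}(z)^2\,dz+\nu_j\int_0^1 s_j^{(m)}(z)^2\,dz\right\},\qquad\lambda_j,\nu_j\ge0 .
\]
Centering the components, or choosing a basis, changes neither $\mathcal G$ nor $J$.

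Take any constants $-1<\gamma_-<\gamma_+$ and $M>0$, and any sequence $l_N$, such that the values of $\theta_0$ lie in
\[
R_N=[\gamma_-,\gamma_+]\times[l_N-M,l_N+M]
\]
and stay bounded away from its boundary. The estimator $\hat\theta=(\hat\gamma,\log\hat\sigma)$ is any measurable minimizer of $\ell+J$ over the compact set
\[
\Theta_N=\{\theta\in\mathcal G^2:\theta(v)\in R_N\text{ for all }v\in\mathcal V\}.
\]

\begin{remark}\label{range}
Some restriction is needed to define the estimator. If there is an exceedance, take constants $\gamma<-1$ and $\sigma\downarrow-\gamma\max_iY_i$; then $J=0$ and $\ell\to-\infty$. The rectangle $R_N$ need not be small, and $l_N$ can be computed from the data. Under a standard design condition and with optimal tuning, $\hat\theta$ is a local minimizer of the unrestricted criterion with probability tending to one. See Appendix D.1.
\end{remark}

\section{Asymptotic Theory}

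\subsection{General condition}

Yoshida (2023) distinguishes positive shapes (S1), shapes in $(-1/(2+\delta),0)$ for some $\delta>0$ (S2), and the zero shape (S3). Each of these implies the single condition
\begin{itemize}
\item[(S)] There is $\alpha\in(0,1/2)$ such that $\gamma_0(v)\ge-\alpha$ for all $v\in\mathcal V$.
\end{itemize}
Besides (\ref{model}), we assume the following. The labels correspond to his.
\begin{itemize}
\item[(C1$'$)] $\pi_N(v)\asymp p_N$ uniformly in $v\in\mathcal V$.
\item[(C2)] The functions $g_{0j}$ and $s_{0j}$ belong to $\mathcal C^{\xi+1}[0,1]$.
\item[(C3)] $p_N\to0$ and $Np_N\to\infty$.
\item[(C4)] Relation (\ref{second}) holds, and $\sigma_{w0}/\sigma_w^\dagger=1+O(p_N^{-\rho})$ uniformly on $\mathcal V$.
\item[(C5)] $K\to\infty$ and $\max_j(\lambda_j+\nu_j)=O(p_NK^{-2m})$.
\end{itemize}
The second part of (C4) relaxes his identification of $\sigma_{w0}$ with $\sigma_w^\dagger$. From (C5) we have removed the requirement $K\log N/(Np_N)\to0$.

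\begin{remark}\label{conditions}
We drop his condition (C1), concavity of the expected log-likelihood. It cannot hold on the whole parameter space: for fixed $\sigma$ and constant $\gamma\to\infty$ we have $E\ell\sim p_N\log\gamma$, and no convex function grows in this way.

Condition (C1$'$) holds, for instance, when $F(\cdot|v)$ is continuous and $\tau_N$ is a conditional quantile. It is implicit in Yoshida's Lemma 7, which places the Hessian between two multiples of $p_N$, and in the proof of his Lemma 6, which bounds a moment of $\pi_N(V)$ by $O(p_N^{1-\rho})$. Without (C1$'$) even consistency can fail; see Appendix D.2.
\end{remark}

\subsection{Main result}

For a possibly random function $f$, let $\|f\|_{L_2}^2=E|f(\tilde V)|^2$, where $\tilde V$ is a copy of $V$ independent of the data and $|\cdot|$ is the Euclidean norm. As in the original theorem, the expectation is over both $\tilde V$ and the data.

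\begin{theorem}\label{main}
Assume {\rm(S)}, {\rm(C1$'$)} and {\rm(C2)--(C5)}, and put
$\mathcal E_N=\|\hat\gamma-\gamma_0\|_{L_2}+\|\log\hat\sigma-\log\sigma_{w0}\|_{L_2}$. Then
\begin{equation}\label{rate}
\mathcal E_N=O\left(\sqrt{\frac K{Np_N}}+K^{-m}+p_N^{-\rho}\right).
\end{equation}
For $K\asymp(Np_N)^{1/(2m+1)}$ this becomes
\begin{equation}\label{rate2}
\mathcal E_N=O\left((Np_N)^{-m/(2m+1)}+p_N^{-\rho}\right).
\end{equation}
With the same $K$,
\begin{align}
\mathcal E_N&=O\big(N^{\rho/(1-2\rho-\rho/m)}\big)&&\text{if }p_N\asymp N^{-1/(1-2\rho-\rho/m)},\label{rate3}\\
\mathcal E_N&=O\big(N^{\rho/(1-2\rho+1/m)}\big)&&\text{if }p_N\asymp N^{-1/(1-2\rho+1/m)}\text{ and }\rho\ge-1.\label{rate4}
\end{align}
\end{theorem}

\begin{remark}\label{exponent}
The assertions of Yoshida's Theorem 1 are (\ref{rate}), (\ref{rate2}) and (\ref{rate4}), the last being stated there for all $\rho<0$. The choice of $p_N$ that balances the two terms of (\ref{rate2}) is the one in (\ref{rate3}). It agrees with (\ref{rate4}) at $\rho=-1$ and gives a faster rate for $\rho>-1$. For $\rho<-1$ the bound in (\ref{rate4}) is false; Appendix D.3 gives a counterexample.
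\end{remark}

\section{Conclusion}

The $L_2$ rate rests on a pointwise property of the GPD loss, namely that it has a Lipschitz minorant whose mean grows quadratically. The splines enter only through their dimension and one approximant, so no condition on the distribution of the covariates is needed. Condition (S) enters through the integrability of $(1+T)e^{2\alpha T}$, which controls both the variance and the threshold bias. It would be interesting to find a similar minorant for the generalized extreme value likelihood.

\appendix

\section{Outline of proof of the theorem}

Lemma \ref{coupling} couples an excess with an exact GPD variable. We then choose $\bar\theta\in\Theta_N$ slightly above $\theta_0$, so that its support contains the data. Lemma \ref{residual} shows that the residuals at $\bar\theta$ are nearly exponential. Lemma \ref{minorant} constructs the minorant, and Lemma \ref{offset} compares its sample mean with its expectation. The theorem then follows from $\ell(\hat\theta)-\ell(\bar\theta)\le J(\bar\theta)$.

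Below, $N$ is large and
\[
\varepsilon_N=K^{-m}+p_N^{-\rho}\to0 .
\]
The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $N$, $v$ or $\theta$. In Lemmas \ref{coupling}--\ref{minorant} we condition on $V=v$ and $Y>0$, suppress $v$, and write $q=q_{\gamma_0}$. Note that $\gamma_0$ is bounded.

\section{Lemmas}

The first lemma is a crude form of the uniform inequalities for tail quantiles (de Haan and Ferreira 2006, Theorem 2.3.6). Its method of proof is classical in regular variation (Bingham et al.\ 1987).

\begin{lemma}\label{coupling}
There are a constant $C_0$ and a coupling of $Y$ with $T$ such that
\[
|Y/\sigma_{w0}-q(T)|\le C_0\,p_N^{-\rho}\{1+q(T)\}.
\]
\end{lemma}

\begin{proof}
We first check that (\ref{second}) is uniform in $s\in[0,2b]$ for some $b>0$. Let $D_k$ be the set of $s$ for which its left side is at most $kt^\rho$ for all $t>k$. By Baire's theorem, some $D_k$ is dense in an open interval. Since $U$ is monotone and $q$ is continuous, $D_k$ contains that interval, and hence some $[s_0,s_0+2b]$. Subtracting (\ref{second}) at $s_0$ from (\ref{second}) at $s_0+s$ gives, with $t'=te^{s_0}$,
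\[
U(t'e^s)-U(t')=a(t)e^{\gamma_0s_0}\{q(s)+O(t^\rho)\}\quad\text{uniformly in }s\in[0,2b].
\]
Comparison with (\ref{second}) at $s=b$ shows that $a(t)e^{\gamma_0s_0}=a(t')\{1+O(t^\rho)\}$, which proves the claim.

Put $t_k=e^{kb}/\pi_N$ for $k\ge0$. The increment $U(t_{k+2})-U(t_{k+1})$ equals both $a(t_k)\{e^{\gamma_0b}q(b)+O(t_k^\rho)\}$ and $a(t_{k+1})\{q(b)+O(t_k^\rho)\}$. Hence $a(t_{k+1})/a(t_k)=e^{\gamma_0b}\{1+O(t_k^\rho)\}$. As $\sum_kt_k^\rho=O(p_N^{-\rho})$ and $a(t_0)=\sigma_w^\dagger$, we get $a(t_k)=\sigma_{w0}e^{\gamma_0kb}\{1+O(p_N^{-\rho})\}$ uniformly in $k$. Therefore
\[
\frac{U(t_ke^s)-U(t_k)}{\sigma_{w0}}=q(kb+s)-q(kb)+O(p_N^{-\rho}e^{\gamma_0kb}),\qquad0\le s\le b .
\]
Adding these increments and using $\sum_{kb\le s}e^{\gamma_0kb}\le C\{1+q(s)\}$, we obtain
\[
\left|\frac{U(t_0e^s)-U(t_0)}{\sigma_{w0}}-q(s)\right|\le Cp_N^{-\rho}\{1+q(s)\},\qquad s\ge0 .
\]
Since $U(t_0)\le\tau_N\le U(t_0e^s)$ for all $s>0$, letting $s\downarrow0$ also gives $|\tau_N-U(t_0)|\le Cp_N^{-\rho}\sigma_{w0}$. By the quantile transform, we may take $Y=U(t_0e^T)-\tau_N$.
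\end{proof}

We now choose $\bar\theta$. For $g\in\mathcal C^{m+1}[0,1]$ there is a spline $\tilde g$ of degree $\xi$ on our knots with $\|\tilde g^{(j)}-g^{(j)}\|_\infty\le CK^{j-m-1}\|g^{(m+1)}\|_\infty$ for $0\le j\le m$ (Schumaker 1981, Section 6.4). Replace each $g_{0j}$ and $s_{0j}$ in (\ref{model}) by such a spline, and raise both intercepts by a sufficiently large constant multiple of $\varepsilon_N$. The result is a deterministic $\bar\theta=(\bar\gamma,\log\bar\sigma)\in\Theta_N$ with
\begin{equation}\label{bar}
0\le\bar\gamma-\gamma_0\le C\varepsilon_N,\qquad
3C_0\varepsilon_N\le\frac{\bar\sigma}{\sigma_{w0}}-1\le C\varepsilon_N,\qquad
J(\bar\theta)\le Cp_N\varepsilon_N^2 ,
\end{equation}
where the last bound uses (C5). Put $y(s)=\bar\sigma q_{\bar\gamma}(s)$, so that $y'(s)=\bar\sigma e^{\bar\gamma s}=\bar\sigma+\bar\gamma y(s)$.

\begin{lemma}\label{residual}
The equation $Y=y(S)$ has a unique solution $S$. Under the coupling of Lemma \ref{coupling},
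\[
S\le T+1,\qquad|S-T|\le C\varepsilon_N(1+T)e^{\alpha T}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\sigma_{w0}=1$. Since $q(T+1)\ge e^{-1/2}>1/2$, Lemma \ref{coupling} and (\ref{bar}) give
\[
0<Y\le(1+3C_0\varepsilon_N)\,q(T+1)\le y(T+1).
\]
So $S$ exists and $S\le T+1$. Next, $q(T)\le y(T)\le e^{C\varepsilon_N(1+T)}q(T)$ by (\ref{bar}). Together with Lemma \ref{coupling}, this yields
\[
|\log\{1+y(S)\}-\log\{1+y(T)\}|\le C\varepsilon_N(1+T).
\]
The derivative of $\log\{1+y(s)\}$ is the reciprocal of $e^{-\bar\gamma s}/\bar\sigma+q_{-\bar\gamma}(s)$, which is at most $Ce^{\alpha s}$ because $\bar\gamma\ge-\alpha$. The mean value theorem gives the second bound.
\end{proof}

For a point $\theta=(\gamma,\log\sigma)\in R_N$, the ratio of the hazard rate under $\bar\theta$ to that under $\theta$, evaluated at $y(s)$, is
\begin{equation}\label{ratio}
r_\theta(s)=\frac{\sigma+\gamma y(s)}{\bar\sigma+\bar\gamma y(s)}
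=1+\Big(\frac\sigma{\bar\sigma}-1\Big)e^{-\bar\gamma s}+(\gamma-\bar\gamma)\,q_{-\bar\gamma}(s).
\end{equation}
We use this formula for all $s\ge0$, including those where it is not positive. Differentiation gives $r_\theta'=\gamma-\bar\gamma r_\theta$. Since $\gamma_->-1$, we can fix $\kappa\in(0,e^{-2M})$ so small that
\begin{equation}\label{kappa}
\log\kappa+(1+\gamma_-)/\kappa-1-\gamma_+\ge1 .
\end{equation}
In particular, $r_\theta(0)=\sigma/\bar\sigma>\kappa$. The minorant is
\[
\psi_\theta(s)=\log r_\theta(0)+\int_0^s\left\{\frac{1+\gamma}{r_\theta(t)\vee\kappa}-1-\bar\gamma\right\}dt .
\]

\begin{lemma}\label{minorant}
We have $\psi_{\bar\theta}=0$ and, for all $\theta,\vartheta\in R_N$,
\begin{itemize}
\item[\rm(a)] $\psi_\theta(S)\le\log h(Y|\bar\theta)-\log h(Y|\theta)$;
\item[\rm(b)] $|\psi_\theta(S)-\psi_\vartheta(S)|\le Ce^{\alpha S}|\theta-\vartheta|$;
\item[\rm(c)] $E\psi_\theta(S)\ge c|\theta-\bar\theta|^2-C\varepsilon_N^2$.
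\end{itemize}
\end{lemma}

\begin{proof}
The first claim holds because $r_{\bar\theta}=1$.

(a) We have $h(Y|\bar\theta)>0$ by Lemma \ref{residual}, and we may assume $h(Y|\theta)>0$. Then $r_\theta>0$ on $[0,S]$. The substitution $t=y(s)$ in (\ref{density}) shows that the right side of (a) is $\psi_\theta(S)$ with $r_\theta$ in place of $r_\theta\vee\kappa$. Since $1+\gamma>0$, the truncation can only lower it.

(b) By (\ref{ratio}), $|r_\theta(s)-r_\vartheta(s)|\le Ce^{\alpha s}|\theta-\vartheta|$. The map $(\gamma,r)\mapsto(1+\gamma)/(r\vee\kappa)$ is Lipschitz on $[\gamma_-,\gamma_+]\times\mathbb R$, so
\begin{equation}\label{deriv}
|\psi_\theta'(s)-\psi_\vartheta'(s)|\le Ce^{\alpha s}|\theta-\vartheta| .
\end{equation}
Integrate this, starting from $|\psi_\theta(0)-\psi_\vartheta(0)|\le|\theta-\vartheta|$.

(c) Write $r=r_\theta$ and $\phi=\psi_\theta-\log(r\vee\kappa)$. Then $\phi(0)=0$, and $r'=\gamma-\bar\gamma r$ gives, almost everywhere,
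\[
\phi'=\begin{cases}1/r-1,&r>\kappa,\\(1+\gamma)/\kappa-1-\bar\gamma,&r\le\kappa.\end{cases}
\]
Thus $\log(r\vee\kappa)+\phi'$ equals $\log r+1/r-1$ in the first case, and is at least $1$ in the second by (\ref{kappa}). In both cases it is at least $c\min\{(r-1)^2,1\}$. Integration by parts gives $E\phi(T)=E\phi'(T)$. As $|r|\le C$ on $[0,1]$,
\[
E\psi_\theta(T)=E\big[\log\{r(T)\vee\kappa\}+\phi'(T)\big]\ge c\int_0^1\{r(s)-1\}^2ds\ge c|\theta-\bar\theta|^2 .
\]
The last step follows from (\ref{ratio}): the functions $e^{-\bar\gamma s}$ and $q_{-\bar\gamma}(s)$ are linearly independent in $L_2[0,1]$ and depend continuously on $\bar\gamma\in[\gamma_-,\gamma_+]$, while $|\sigma/\bar\sigma-1|\ge c|\log(\sigma/\bar\sigma)|$. Finally, (\ref{deriv}) with $\vartheta=\bar\theta$ and Lemma \ref{residual} give
\[
E|\psi_\theta(S)-\psi_\theta(T)|\le C\varepsilon_N|\theta-\bar\theta|\,E[(1+T)e^{2\alpha T}]\le C\varepsilon_N|\theta-\bar\theta|,
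\]
since $2\alpha<1$. The arithmetic--geometric mean inequality now yields (c).
\end{proof}

From here on we no longer condition on $V$ or on $Y>0$. The next lemma is the offset bound of Liang et al.\ (2015) for a linear class, combined with the contraction argument of Maurer (2016).

\begin{lemma}\label{offset}
Let $\mathcal D\subset\mathcal G^2$ be compact with $0\in\mathcal D$. Let $f_\Delta(W)$, $\Delta\in\mathcal D$, satisfy $f_0=0$ and
$|f_\Delta(W)-f_{\Delta'}(W)|\le L(W)|\Delta(V)-\Delta'(V)|$, where $EL(W)^2<\infty$. For $\mu>0$ put
\[
Q(\Delta)=E[L(W)^2|\Delta(V)|^2],\qquad
\Gamma_\mu=\sup_{\Delta\in\mathcal D}\Big\{Ef_\Delta(W)-\frac1N\sum_{i=1}^Nf_\Delta(W_i)-\mu Q(\Delta)\Big\}.
\]
Then $E\Gamma_\mu\le4\dim\mathcal G/(\mu N)$.
\end{lemma}

\begin{proof}
Let $\epsilon_i$ be uniform on $\{\pm1\}$ and $\eta_i$ uniform on $\{\pm1\}^2$, independent of each other and of the data. We claim that
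\begin{equation}\label{sym}
\begin{split}
E\Gamma_\mu&\le E\sup_\Delta\Big\{\frac2N\sum_i\epsilon_if_\Delta(W_i)-\mu Q(\Delta)\Big\}\\
&\le E\sup_\Delta\Big\{\frac{2\sqrt2}N\sum_iL(W_i)\,\eta_i^\top\Delta(V_i)-\mu Q(\Delta)\Big\}.
\end{split}
\end{equation}
The first step is symmetrization. By Jensen's inequality, replace $Ef_\Delta(W)$ by the average over an independent copy of the sample. Then insert the signs $\epsilon_i$ and split the supremum in two, giving each part half of $\mu Q$.

For the second step, exchange the summands one at a time, conditionally on all other variables. Let $\varphi(\Delta)=2f_\Delta(W_i)/N$ and $t(\Delta)=2\sqrt2L(W_i)\Delta(V_i)/N$, and let $A(\Delta)$ collect the remaining terms. Since $E|\eta_i^\top x|=\max(|x_1|,|x_2|)\ge|x|/\sqrt2$ for $x\in\mathbb R^2$,
\begin{align*}
2E\sup_\Delta\{A(\Delta)+\epsilon_i\varphi(\Delta)\}
&=\sup_{\Delta,\Delta'}\{A(\Delta)+A(\Delta')+\varphi(\Delta)-\varphi(\Delta')\}\\
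&\le E\sup_{\Delta,\Delta'}\{A(\Delta)+A(\Delta')+|\eta_i^\top(t(\Delta)-t(\Delta'))|\}\\
&=2E\sup_\Delta\{A(\Delta)+\eta_i^\top t(\Delta)\}.
\end{align*}
In the last line, the absolute value is removed by the symmetry between $\Delta$ and $\Delta'$, and $-\eta_i$ has the law of $\eta_i$. This proves (\ref{sym}).

Expand $\Delta=\sum_kb_ke_k$ in a $Q$-orthonormal basis of $\mathcal G^2$ modulo the null space of $Q$, which almost surely contributes nothing to (\ref{sym}). There are at most $2\dim\mathcal G$ basis elements. The variables $\chi_k=N^{-1}\sum_iL(W_i)\eta_i^\top e_k(V_i)$ satisfy $E\chi_k^2=1/N$, and the last expression in braces in (\ref{sym}) is
\[
\sum_k(2\sqrt2\,b_k\chi_k-\mu b_k^2)\le\frac2\mu\sum_k\chi_k^2 .\qedhere
\]
\end{proof}

\section{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{minorant}(b), we can apply Lemma \ref{offset} with
\[
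\mathcal D=\Theta_N-\bar\theta,\qquad f_\Delta(W)=I(Y>0)\,\psi_{\bar\theta(V)+\Delta(V)}(S),\qquad L(W)=C\,I(Y>0)\,e^{\alpha S},
\]
where $\psi$ and $S$ are formed at $v=V$. Indeed, $S\le T+1$ and $2\alpha<1$ give $E[L(W)^2|V]\le C\pi_N(V)$. By this bound, Lemma \ref{minorant}(c) and (C1$'$), a sufficiently small constant $\mu>0$ satisfies
\[
Ef_\Delta(W)-\mu Q(\Delta)\ge cp_N\int|\Delta|^2dP_V-Cp_N\varepsilon_N^2\qquad\text{for all }\Delta\in\mathcal D,
\]
where $P_V$ is the law of $V$. Put $\hat\Delta=\hat\theta-\bar\theta$. Lemma \ref{minorant}(a), the definition of $\hat\theta$ and (\ref{bar}) give
\[
\frac1N\sum_{i=1}^Nf_{\hat\Delta}(W_i)\le\ell(\hat\theta)-\ell(\bar\theta)\le J(\bar\theta)\le Cp_N\varepsilon_N^2 .
\]
The last two displays imply
\begin{equation}\label{final}
cp_N\int|\hat\Delta|^2dP_V\le\Gamma_\mu+Cp_N\varepsilon_N^2 .
\end{equation}
Taking expectations, we obtain $\|\hat\theta-\bar\theta\|_{L_2}^2\le C\{K/(Np_N)+\varepsilon_N^2\}$. Since $|\bar\theta-\theta_0|\le C\varepsilon_N$, this proves (\ref{rate}).

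Assertions (\ref{rate2}) and (\ref{rate3}) follow by substitution. For the choice of $p_N$ in (\ref{rate4}),
\begin{equation}\label{algebra}
(Np_N)^{-m/(2m+1)}\asymp p_N^{-\rho}\,p_N^{(1+\rho)/(2m+1)},
\end{equation}
which is $O(p_N^{-\rho})$ when $\rho\ge-1$. This proves (\ref{rate4}).
\end{proof}

\section{Details for the remarks}

\subsection{The parameter range}

Suppose that $Np_N/\log N\to\infty$, as Yoshida's (C5) implies. Let $\hat l$ be a median of $\{\log Y_i:Y_i>0\}$, truncated to $[-N,N]$, with $\hat l=0$ if there is no exceedance. We show that Theorem \ref{main} holds with $l_N=\hat l$ for every sufficiently large constant $M$.

Regular variation of $a(\cdot|v)$ gives $u_{w,01}=O(\log N)$. By Lemma \ref{coupling}, there is $M_0$ with $P(|\log Y-u_{w,01}|\le M_0\,|\,Y>0)\ge3/4$. Let $D$ be the number of exceedances outside this window minus the number inside. Then
\[
P(|\hat l-u_{w,01}|>M_0)\le P(D\ge0)\le E2^D\le(1-p_N/8)^N=O(N^{-3}).
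\]
The squared error is always $O(N^2)$, so this event contributes $O(1/N)$ to its mean. Outside the event, $\bar\theta$ is feasible, and $\hat\theta$ takes its values in the deterministic rectangle with level $u_{w,01}$ and half-width $M+M_0$. There (\ref{final}) holds for that rectangle. As $\Gamma_\mu\ge0$, the claim follows.

Suppose next that $\|f\|_\infty\le C\sqrt K\|f\|_{L_2}$ on $\mathcal G$, a usual design condition for splines, and that the bound in (\ref{rate}) is $o(K^{-1/2})$. The latter holds for the tuning in (\ref{rate3}). Then $\|\hat\theta-\bar\theta\|_\infty\to0$ in probability. Hence, with probability tending to one, $\hat\theta$ is interior to $\Theta_N$ and is a local minimizer of $\ell+J$ on $\mathcal G^2$.

\subsection{Condition (C1$'$) cannot be deleted}

Let $p=d=1$, let $Z$ be uniform, and take $P(Y^*>y|Z=z)=y^{-1/\gamma_0(z)}$ for $y\ge1$ and $\tau_N=N^{3/2}$. Let $\gamma_0$ be smooth with values in $[1/2,2]$, at most $1$ on $[0,1/2]$, and equal to $2$ on $[3/4,1]$. The excesses are exactly GPD with scale $\tau_N\gamma_0(z)$, and $p_N\asymp N^{-3/4}$. Thus (\ref{model}), (S) and (C2)--(C4) hold. With probability $1-O(N^{-1/2})$, however, no exceedance has $Z_i\le1/2$. For two such functions $\gamma_0$ that differ only on $[0,1/2]$, the total variation distance between the laws of the data therefore tends to zero. No estimator based on the $W_i$ is $L_2$-consistent for both.

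\subsection{The exponent for $\rho<-1$}

Let $\rho<-1$, take $K$ and $p_N$ as in (\ref{rate4}), and write $n=Np_N$. By (\ref{algebra}), $p_N^{-2\rho}=o(K/n)$. It suffices to give an example in which $\mathcal E_N^2\ge cK/n$.

Let $p=d=1$, let $Z$ be uniform, and let $Y^*$ be independent of $Z$ with $U(t)=\log t+1-t^\rho$. Take $\tau_N=U(1/p_N)$ and $\lambda_1=\nu_1=0$. The conditions hold with $\gamma_0=0$ and $\sigma_{w0}=a=1$. Moreover, (\ref{bar}) and Lemmas \ref{residual} and \ref{minorant} hold with $\varepsilon_N$ replaced by $p_N^{-\rho}$, for $\bar\gamma=0$ and $\bar\sigma=1+3C_0p_N^{-\rho}$.

Choose at least $cK$ interior $B$-splines $0\le B_k\le1$ with disjoint supports, and put $A_k=\sum_{i:Y_i>0}(1-S_i)B_k(Z_i)$, where $S_i=Y_i/\bar\sigma$. Each $A_k$ has variance of order $n/K$ and fourth central moment $O(n^2/K^2)$. By H\"older's inequality, $E|A_k|\ge\frac12E|A_k-EA_k|\ge c\sqrt{n/K}$. Compare $\hat\theta$ with the point obtained by subtracting $t\sum_k\operatorname{sign}(A_k)B_k$ from $\log\bar\sigma$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
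\[
N\,E[\ell(\bar\theta)-\ell(\hat\theta)]\ge ct\sqrt{nK}-Ct^2n\ge cK
\]
when $t$ is a small multiple of $\sqrt{K/n}$. On the other hand, Lemma \ref{minorant}(a),(c) and Lemma \ref{offset} give, for every $\mu>0$,
\[
N\,E[\ell(\bar\theta)-\ell(\hat\theta)]\le CK/\mu+C\mu n\|\hat\theta-\bar\theta\|_{L_2}^2+Cnp_N^{-2\rho}.
\]
Taking $\mu$ to be a large constant yields $\|\hat\theta-\bar\theta\|_{L_2}^2\ge cK/n$. Since $|\bar\theta-\theta_0|^2=o(K/n)$, we conclude that $\mathcal E_N^2\ge cK/n$.

\end{document}
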